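# Robo-Advising against the Client's Wishes: Long-Run Growth under Fading Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robo-advisor that departs from its client's preferred allocation may earn more in the long run, but risks dismissal in the short run. We determine how much it can earn when the client compares it with her preferred portfolio, and leaves once relative wealth falls more than a fraction $h$ below a moving average of its past values. If the growth rate forgone by the client is constant and her memory is exponential, we solve the long-run growth problem in closed form. With finitely many observable economic regimes, we show that a phase transition occurs when the rate $\kappa$ at which she forgets gains crosses the average forgone growth rate $\bar g$. As $h\to0$, the maximal excess growth rate tends to $\bar g-\kappa$ if $\kappa<\bar g$, is of order $1/\log(1/h)$ if $\kappa=\bar g$, and is of order $h^p$ if $\kappa>\bar g$, where $p\in(0,1)$ solves an eigenvalue equation. Finally, we consider periodic interaction and a log-convex forgetting curve. The gain vanishes with $h$ under sufficiently frequent interaction if and only if the client's memory, counted in interactions, has a finite moment of some order greater than one.

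## 1 Introduction

Robo-advisors invest on behalf of clients who can close their accounts at any time. Much of their potential value comes from doing what the client would not do herself, such as staying in the stock market during a recession. These decisions pay off slowly, and their short-run losses are easy to see. People also lose confidence in an algorithm quickly after watching it err (Dietvorst et al., 2015).

Capponi, Ólafsson and Zariphopoulou (2022) bring this tension into a quantitative model. Their client wants to cut her market exposure in recessions, when the reward for risk is highest, so the robo-advisor improves performance by overruling her. They ask how far it can go in doing so, identify algorithm aversion as the obstacle, and suggest constant portfolio weights as a compromise. The client in their model cannot leave, and the question remains open there.

We answer it for a client who can leave. She tracks her wealth relative to what her preferred portfolio would have earned, and her reference level for this ratio gradually adapts to its recent values. She dismisses the robo-advisor if the ratio falls more than a fraction $h$ below the reference level. Past gains thus create trust that can absorb later losses, but this trust fades. The robo-advisor maximizes the long-run growth rate of wealth among all strategies that are never dismissed. We call the growth rate that the client forgoes by following her own wishes the *growth gap*.

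We first solve the problem exactly when the growth gap is constant and the reference level is an exponential moving average. The optimal allocation is a weighted average of the client's allocation and the growth-optimal one. Both the weight and the share of the gap that is recovered are determined by a single explicit function.

We then allow for observable economic regimes, and for a client who forgives losses at a positive rate that may be lower than the rate $\kappa$ at which she forgets gains. The outcome depends on how $\kappa$ compares with the average growth gap $\bar g$. If $\kappa<\bar g$, trust sustains itself, and the robo-advisor adds at least $\bar g-\kappa$ to the growth rate however intolerant the client is. If $\kappa>\bar g$, the best achievable gain is of order $h^p$ for an explicit $p\in(0,1)$. Neither the threshold nor the exponent depends on the rate at which losses are forgiven.

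Finally, we ask which forms of memory lead to a vanishing gain. We let the client review the portfolio periodically and weight past reviews by a general forgetting curve. If her memory has a finite moment of some order greater than one and interaction is sufficiently frequent, the gain vanishes as a power of $h$. For log-convex forgetting curves this moment condition is also necessary for the gain to vanish. In particular, a finite mean memory is not enough.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the closed-form solution. Section 5 treats economic regimes and general memory, and Section 6 concludes. Appendices A, B and C contain the proofs.

## 2 Literature Review

Quantitative work on robo-advising has concentrated on learning the client's preferences and on scheduling interaction. Besides Capponi et al. (2022), examples are Alsabah et al. (2021), Liang et al. (2023), and Wang and Wong (2026). We take the client's wishes as known and study the scope for departing from them. Our client's behavior draws on myopic loss aversion (Benartzi and Thaler, 1995), and on the finding of Arkes et al. (2008) that reference points adapt more to gains than to losses.

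The closest portfolio problem is growth maximization under a drawdown constraint, where the reference level is a high-water mark. It was solved by Grossman and Zhou (1993) and Cvitanić and Karatzas (1995), and in general markets by Cherny and Obłój (2013) and Kardaras et al. (2017). In our notation, its optimal growth rate is $h\bar g$. At the other extreme, a fixed floor costs nothing in the long run (Sekine, 2012). Neither problem has a phase transition. Angoshtari et al. (2022) impose a moving-average floor on consumption. We are not aware of an earlier solution for a moving-average floor on wealth. The simple rule in Section 5.1 is a version of the portfolio insurance of Black and Perold (1992).

Our methods are related to the theory of disordered systems. For a fixed linear portfolio insurance rule, the growth rate is the Lyapunov exponent of a weakly coupled two-dimensional system. Power-law and logarithmic singularities of such exponents are known from Derrida and Hilhorst (1983), Genovese et al. (2017), and Comets et al. (2019). What is new here is the optimization over all adapted strategies, which determines the threshold and the exponent and, for a constant gap, the exact optimum. For general memory, we adapt two ideas from polymer models: fractional moment bounds (Derrida et al., 2009) and the rare-stretch argument (Bodineau and Giacomin, 2004).

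## 3 Modeling Framework

The model consists of a regime switching market, a rule by which the client evaluates the robo-advisor, and an investment criterion.

### 3.1 Market and Relative Wealth

We use a continuous-time version of the market in Capponi et al. (2022). The observable state $(Y_t)_{t\ge0}$ is an irreducible Markov chain on a finite set, with generator $Q$ and stationary distribution $(\lambda_y)$. The interest rate is $r(Y_t)$, and the risky asset satisfies
$$dS_t=S_t\big(\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t\big),$$
where $\sigma>0$ and $W$ is a Brownian motion independent of $Y$. A strategy is a predictable process $\pi$, locally square-integrable in time, that gives the proportion of wealth in the risky asset.

In state $y$, the client wishes to hold the proportion $\pi^C(y)$. This is the form of allocation studied in Section 5.3 of Capponi et al. (2022). The growth-optimal proportion is $\hat\pi:=(\mu-r)/\sigma^2$. We define
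$$\alpha(y):=\sigma(y)\big(\hat\pi(y)-\pi^C(y)\big),\qquad g(y):=\tfrac12\alpha^2(y),\qquad \bar g:=\sum_y\lambda_yg(y),$$
and assume throughout that $\alpha(y)\ne0$ for every $y$.

Let $V_t$ be wealth under $\pi$ divided by wealth under $\pi^C$, with $V_0=1$. By Itô's formula,
$$dV_t=V_tv_t\,dR_t,\qquad v_t:=\sigma(Y_t)\big(\pi_t-\pi^C(Y_t)\big),\qquad dR_t:=\alpha(Y_t)\,dt+dW_t. \tag{3.1}$$
We usually omit the argument $Y_t$. The drift of $\log V$ is $g-\frac12(v-\alpha)^2$, so $g(y)$ is the growth gap in state $y$.

### 3.2 Client's Trust

The client's reference level starts at $A_0=1$ and follows
$$dA_t=f(V_t-A_t)\,dt,\qquad f(u):=\max\{\kappa u,\kappa_-u\},\qquad 0<\kappa_-\le\kappa. \tag{3.2}$$
She takes gains for granted at rate $\kappa$ and forgives losses at rate $\kappa_-$. If the two rates agree, $A$ is an exponential moving average of $V$ with mean lag $1/\kappa$.

Given a tolerance $h\in(0,1)$, a strategy is *acceptable* if, almost surely,
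$$V_t\ge(1-h)A_t\quad\text{for all }t\ge0. \tag{3.3}$$
Small values of $h$ and $\kappa_-$ describe an algorithm-averse client. We define her *trust* as
$$x_t:=1-(1-h)A_t/V_t\in[0,1),$$
which is the largest immediate relative loss that she would tolerate. Initially, $x_0=h$.

**Remark 3.1.** The model also describes partial delegation. The process $K:=xV$ satisfies $dK=dV-f(K-hV)\,dt$. It is therefore the value of an account that the robo-advisor manages freely, while the client transfers money so that this account's share of her wealth reverts to $h$. Condition (3.3) says that the account is never overdrawn.

### 3.3 Investment Criterion

The robo-advisor maximizes the long-run growth rate in excess of the client's own portfolio:
$$G(h):=\sup_{\pi\text{ acceptable}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E[\log V_T].$$
Catering to the client gives zero, and an unconstrained investor attains $\bar g$.

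Little is lost by requiring (3.3) with probability one. Any strategy becomes acceptable if it switches to $\pi^C$ at the time of dismissal, and this does not change it on paths where dismissal never occurs.

**Remark 3.2.** Every allocation that depends only on the economic state and differs from $\pi^C$ is dismissed almost surely. This includes constant weights. Indeed, $dA\ge\kappa_-(V-A)\,dt$ gives $A_{t+2}\ge c\min_{[t,t+1]}V$ for a constant $c>0$. The conditional probability at time $t$ that $V_{t+2}<(1-h)c\min_{[t,t+1]}V$ is positive and depends only on $Y_t$, so this event eventually occurs.

## 4 Optimal Investment Strategy

In this section, $\alpha$ is constant and $\kappa_-=\kappa$. Set $\nu:=\kappa/g$. For $\omega\in[0,1)$ and $z>0$, define
$$I_\omega(z):=\int_1^\infty e^{-zs}s^{\nu-1}(1-1/s)^{-\omega}\,ds,\qquad F_\omega(z):=-\frac{z\,I_\omega'(z)}{\nu\,I_\omega(z)}.$$

**Theorem 4.1.** *Assume that $\alpha$ is constant and $\kappa_-=\kappa$. For every $h\in(0,1)$, there is a unique $\omega\in(0,1)$ such that*
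$$\min_{z>0}F_\omega(z)=1-h, \tag{4.1}$$
*and the optimal excess growth rate is $G(h)=\omega g$. The minimum is attained at a unique point $z_0$, beyond which $F_\omega$ increases strictly to infinity. An optimal allocation is*
$$\pi_t^*=\pi^C+\frac{z_tF_\omega'(z_t)}{F_\omega(z_t)}\,(\hat\pi-\pi^C), \tag{4.2}$$
*where $z_t\ge z_0$ solves $F_\omega(z_t)=V_t/A_t$. Moreover, there is a constant $C$ such that, for all $T$, every acceptable strategy satisfies $\mathbb E[\log V_T]\le\omega gT+C$, while $\pi^*$ satisfies $\mathbb E[\log V_T]\ge\omega gT-C$.*

The weight in (4.2) measures how far the robo-advisor goes against the client. It always lies in $[0,1)$. It vanishes like $\sqrt{x_t}$ when trust is nearly exhausted, and tends to one as $V_t/A_t$ becomes large. Equation (4.1) gives the tolerance needed to recover a share $\omega$ of the growth gap.

For example, let $1<\nu<2$ and $\omega=2-\nu$. Then
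$$F_\omega(z)=1+\frac z\nu-\frac{z}{\nu(z+\nu-1)},\qquad h=\frac{(1-\sqrt{\nu-1})^2}{\nu}.$$
If $\kappa=1.5\,g$, a tolerance of about $5.7\%$ lets the robo-advisor recover half of the gap. With the same tolerance and a high-water mark as reference level, it would recover only $5.7\%$ of the gap.

## 5 Performance under Low Tolerance

We now study the gain that remains when the client is very intolerant. Section 5.1 considers the full model of Section 3, and Section 5.2 considers other forms of memory.

### 5.1 Economic Transitions and the Critical Forgetting Rate

Let $\Theta(s)$ be the largest real eigenvalue of $Q+s\,\mathrm{diag}(g)$. If $\kappa>\bar g$, the equation
$$\Theta\Big(\frac p{1-p}\Big)=\kappa p \tag{5.1}$$
has a unique solution $p\in(0,1)$, by Lemma B.1. We set $m:=1/(1-p)$ in this case, and $m:=1$ if $\kappa\le\bar g$. For a cap $\bar x\in(0,1]$, consider the rule
$$\pi_t=\pi^C(Y_t)+m\min\{x_t,\bar x\}\big(\hat\pi(Y_t)-\pi^C(Y_t)\big). \tag{5.2}$$

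**Theorem 5.1.** *In the model of Section 3, there are constants $c,C>0$ such that the following statements hold for all sufficiently small $h$.*

*(i) If $\kappa<\bar g$, then $\bar g-\kappa\le G(h)\le\bar g-\kappa+C/\log(1/h)$.*

*(ii) If $\kappa=\bar g$, then $c/\log(1/h)\le G(h)\le C/\log(1/h)$.*

*(iii) If $\kappa>\bar g$, then $c\,h^p\le G(h)\le C\,h^p$. Here $p\le1-\bar g/\kappa$, with equality if and only if $g$ is constant.*

*The rule (5.2) is acceptable, and with $\bar x=1$ it attains all three lower bounds. With any fixed $\bar x\in(0,1]$, it attains the lower bounds in (ii) and (iii) with a possibly different $c$. In case (i), its growth rate stays above a positive constant as $h\to0$.*

The threshold and the exponent do not involve $\kappa_-$. The order of the gain is thus set by how quickly the client takes success for granted, however long she resents losses. The last part of the theorem shows that they also survive bans on borrowing and short-selling. If $0<\pi^C(y)<1$ for all $y$, a small cap $\bar x$ keeps (5.2) within $[0,1]$.

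Cyclicality works in the robo-advisor's favor. Among clients with the same $\kappa>\bar g$ and the same $\bar g$, the exponent is largest when the gap is constant. For small $h$, more can therefore be done for a client whose gap is concentrated in recessions. Note also that $m>1$ in case (iii). When trust fades quickly, the rule uses it more aggressively than a growth-optimal investor would.

To illustrate, take the calibration of Capponi et al. (2022): $r=(0.015,0)$, $\mu=(0.081,0.137)$, $\sigma=(0.155,0.173)$ and $\pi^C=(0.60,0.42)$, with annual transition rates $0.6$ and $1.2$. Then $\bar g\approx0.123$, so the critical memory $1/\bar g$ is about eight years. A memory of four years gives $p\approx0.49$.

For a constant gap, Theorem 4.1 also yields the leading constants.

**Corollary 5.2.** *Under the assumptions of Theorem 4.1, as $h\to0$,*
$$G(h)\sim\frac{g\,\nu^{2-1/\nu}}{\Gamma(\nu-1)^{1/\nu}}\;h^{1-1/\nu}\quad\text{if }\nu>1,\qquad\qquad G(h)\sim\frac g{\log(1/h)}\quad\text{if }\nu=1.$$

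### 5.2 Interaction Frequency and General Memory

Suppose now that the client sees the portfolio only at the interaction times $n\phi$, while trading remains continuous. We write $V_n$ for $V_{n\phi}$, with $V_n=1$ for $n\le0$, and set $\Delta V_n:=V_n-V_{n-1}$.

A *forgetting curve* is a nonincreasing sequence $(k_j)_{j\ge0}$ with $k_0=1$ and $k_j\to0$. We replace (3.2) by
$$A_n:=\sum_{j\ge1}(k_{j-1}-k_j)V_{n-j},\qquad\text{so that}\qquad V_n-A_n=\sum_{j=1}^nk_{n-j}\Delta V_j. \tag{5.3}$$
Thus $k_j$ is the weight that a gain or loss retains after $j$ interactions. A strategy is acceptable if $V_n\ge(1-h)A_n$ almost surely for all $n$. We let $G_\phi(h)$ be the supremum of $\limsup_n\mathbb E[\log V_n]/(n\phi)$ over these strategies.

The curve is *log-convex* if $k_j>0$ and $k_{j+1}/k_j$ is nondecreasing, so that older memories fade no faster than recent ones. The relevant condition on its tail is
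$$\sum_{j\ge0}j^{\varepsilon}k_j<\infty\quad\text{for some }\varepsilon>0. \tag{5.4}$$
Equivalently, the lag distribution in (5.3) has a finite moment of some order greater than one.

**Theorem 5.3.** *Consider the market of Section 3.1 and a forgetting curve $k$.*

*(i) If (5.4) holds, there are $\gamma_0>0$ and $p\in(0,1)$, depending only on $k$, such that $G_\phi(h)=O(h^p)$ as $h\to0$ whenever $\phi\max_yg(y)\le\gamma_0$.*

*(ii) If $k$ is log-convex, then $G_\phi(h)\ge\bar g-\phi^{-1}\log(1/k_1)$ for all $\phi$ and $h$.*

*(iii) If $k$ is log-convex and (5.4) fails, then $\inf_{0<h<1}G_\phi(h)>0$ for every $\phi>0$.*

For a log-convex curve satisfying (5.4), both phases occur in every market. A positive gain survives as $h\to0$ when interaction is rare, and none survives when it is frequent. This is a reason to limit interaction that is separate from the biased reports studied by Capponi et al. (2022).

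For $k_j=(1+j)^{-\beta}$, the vanishing phase exists exactly when $\beta>1$. The curve $k_j=(1+j)^{-1}\log^{-2}(e+j)$ has a finite mean lag, yet it falls under (iii).

## 6 Concluding Remarks

We have quantified how far a robo-advisor can go against a client who judges it by recent relative performance. With exponential adaptation, a gain that survives arbitrarily low tolerance is available exactly when the average growth gap exceeds the rate at which gains are forgotten. Otherwise, we have identified the order of the best gain, and a rule proportional to trust attains it.

The dismissal rule is a modeling assumption, and our criterion is long-run growth rather than a mean-variance objective. The closed form requires a constant gap and symmetric adaptation. For general forgetting curves, we have not located a critical interaction frequency. Hidden economic states and an unknown tolerance also remain to be studied.

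## Appendix A: Proofs and Auxiliary Results for Section 4

We drop the subscript $\omega$ where possible, and set $b(z):=\nu F(z)/z-1$.

**Lemma A.1.** *The following statements hold for $\omega\in[0,1)$.*

*(a) $F'=\omega/\nu+(F-1)b$.*

*(b) $b>0$, $b'<0$, and $zb(z)\to1-\omega$ as $z\to\infty$.*

*(c) With $F_\omega(0):=1$, the function $(\omega,z)\mapsto F_\omega(z)$ is continuous on $[0,1)\times[0,\infty)$. For fixed $z>0$, we have $F_0(z)>1$, and $F_\omega(z)\to z/\nu$ as $\omega\uparrow1$.*

**Proof of Lemma A.1:** The derivative in $s$ of $e^{-zs}(s-1)^{1-\omega}s^{\nu+\omega}$ integrates to zero over $(1,\infty)$. This gives
$$zI''+(1+\nu+z)I'+(\nu+\omega)I=0,$$
and (a) follows by differentiating $F=-zI'/(\nu I)$.

Under the probability density proportional to the integrand of $I$, the mean of $s-1$ is $b$ and its variance is $-b'$. The limit in (b) follows from the substitution $s=1+u/z$ and dominated convergence.

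The factor $(1-1/s)^{-\omega}$ is at least one, increasing in $\omega$, and integrable near $s=1$, and it tends to one as $s\to\infty$. Hence, locally uniformly in $\omega$,
$$z^\nu I(z)\to\Gamma(\nu),\qquad -z^{\nu+1}I'(z)\to\Gamma(\nu+1)\qquad\text{as }z\to0. \tag{A.1}$$
This proves the continuity in (c). Since $\int_1^\infty(\nu-zs)e^{-zs}s^{\nu-1}ds=-e^{-z}$, we also have
$$\nu(1-F)I=-e^{-z}+\int_1^\infty(\nu-zs)e^{-zs}s^{\nu-1}\big[(1-1/s)^{-\omega}-1\big]ds, \tag{A.2}$$
so $F_0>1$. Finally, as $\omega\uparrow1$, we have $I\to\infty$ while $bI$ stays bounded. Hence $b\to0$. ∎

**Proof of Theorem 4.1:**

*Step 1: Solving (4.1).* Since $F_\omega(z)>z/\nu$ and $F_\omega(0)=1$, the infimum of $F_\omega$ is its minimum over $[0,\nu]$. By Lemma A.1(c), this minimum is continuous in $\omega$, equals one at $\omega=0$, and tends to zero as $\omega\uparrow1$. Thus (4.1) has a solution $\omega\in(0,1)$, with a minimizer $z_0>0$.

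At any zero of $F'$, part (a) gives $F<1$ and $F''=(F-1)b'>0$. Every critical point is therefore a strict local minimum. It follows that $z_0$ is the only one and that $F'>0$ on $(z_0,\infty)$. We show below that $G(h)=\omega g$, which also proves that $\omega$ is unique.

*Step 2: Upper bound.* Let $z(u)$, $u\ge1-h$, be the inverse of $F$ on $[z_0,\infty)$. Define $J$ by $J(1)=0$ and $J'(u)=\nu/z(u)$, and extend it linearly below $1-h$. Then $J$ is concave and $C^1$, with absolutely continuous derivative, and
$$uJ'(u)=1+b,\qquad J''(u)=-\frac{\nu}{z^2F'}\qquad\text{for }u>1-h.$$
By Lemma A.1(b), $b(z(u))=O(1/u)$. Hence $J(u)-\log u$ is bounded on $[1-h,\infty)$.

For an acceptable strategy, let $U:=V/A$ and $\eta:=Uv$. Then
$$dU=\eta\,dR-\kappa U(U-1)\,dt,\qquad d\log A=\kappa(U-1)\,dt. \tag{A.3}$$
The process $\Xi:=\log A+J(U)$ differs from $\log V$ by a bounded amount. We apply the Itô–Tanaka and occupation times formulas (Revuz and Yor, 1999, Ch. VI). On $\{U>1-h\}$, the drift of $\Xi$ is
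$$-\kappa(F-1)b+\alpha\eta J'+\tfrac12\eta^2J''=\kappa\big(F'-(F-1)b\big)+\tfrac12J''(\eta-\alpha zF')^2.$$
By Lemma A.1(a), this is at most $\omega g$, with equality if $\eta=\alpha zF'$. On $\{U=1-h\}$, the occupation times formula gives $\eta=0$ almost everywhere, and the drift equals $\omega g$ because $F'(z_0)=0$.

Thus $\Xi_t-\omega gt$ is a local supermartingale. It is bounded below on finite intervals because $A_t\ge e^{-\kappa t}$, so it is a supermartingale. This yields $\mathbb E[\log V_T]\le\omega gT+C$.

*Step 3: Attainment.* Let $\eta^*(u):=\alpha z(u)F'(z(u))$ for $u\ge1-h$, and $\eta^*(u):=0$ otherwise. On $[z_0,\infty)$,
$$0\le\frac{zF'}F=1+\frac{zb'}{1+b}<1,$$
so $\eta^*$ has linear growth. By Lemma A.1, $F'\to1/\nu$ and $zF'/F\to1$ as $z\to\infty$. The derivative of $(\eta^*)^2$ in $u$ is $2\alpha^2(zF'+z^2F'')$, which is continuous up to $u=1-h$ and positive there. Hence $\eta^*$ is locally $\frac12$-Hölder and vanishes like a square root.

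On each finite horizon, $R$ is a Brownian motion under an equivalent measure. By the Yamada–Watanabe theorem (Revuz and Yor, 1999, Ch. IX), a scalar equation with locally Lipschitz drift and locally $\frac12$-Hölder diffusion coefficient has a unique strong solution up to explosion. This applies to (A.3) with $\eta=\eta^*(U)$ and $U_0=1$.

The solution stays at or above $1-h$, because on $(0,1-h)$ the diffusion vanishes and the drift is positive. It does not explode, because $\eta^*$ has linear growth and $-\kappa u(u-1)$ is bounded above. Defining $A$ by (A.3) and $V:=AU$ gives the acceptable strategy (4.2). For this strategy, $d\Xi=\omega g\,dt+\nu\alpha F'(z_t)\,dW$ with $F'$ bounded on $[z_0,\infty)$. Hence $\mathbb E[\Xi_T]=\omega gT$. ∎

## Appendix B: Proofs and Auxiliary Results for Section 5.1

**Lemma B.1.** *If $\kappa>\bar g$, equation (5.1) has a unique solution $p\in(0,1)$. It satisfies $p\le1-\bar g/\kappa$, with equality if and only if $g$ is constant.*

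**Proof of Lemma B.1:** By the Perron–Frobenius theorem and the Feynman–Kac formula, $\Theta(s)$ is a simple eigenvalue with a positive eigenvector $\psi$, and
$$\Theta(s)=\lim_{T\to\infty}\frac1T\log\mathbb E\Big[e^{s\int_0^Tg(Y_t)dt}\Big].$$
Thus $\Theta$ is convex, with $\Theta(0)=0$ and $\Theta'(0)=\bar g$. With $s=p/(1-p)$, equation (5.1) reads $(1+s)\Theta(s)/s=\kappa$. The left side increases strictly and continuously from $\bar g$ to infinity, which gives existence and uniqueness.

Dividing the eigenvalue equation by $\psi$ and averaging under $\lambda$ gives
$$\Theta(s)-s\bar g=\sum_{y\ne y'}\lambda_yQ_{yy'}\Big(\frac{\psi(y')}{\psi(y)}-1\Big)\ge\sum_{y\ne y'}\lambda_yQ_{yy'}\log\frac{\psi(y')}{\psi(y)}=0.$$
Equality holds exactly when $\psi$, and hence $g$, is constant. Therefore $(1+s)\bar g\le\kappa$, with the same case of equality. ∎

**Proof of Theorem 5.1:** Assume $h\le1/8$. Write $L:=\log(1/h)$ and $\langle N\rangle_T:=T^{-1}\int_0^T\mathbb E[N_t]\,dt$. The constants $c,C>0$ may change from line to line. They depend only on the market, $\pi^C$, $\kappa$, $\kappa_-$ and $\bar x$.

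In case (iii), let $\psi$ be the eigenvector for $\Theta(p/(1-p))$, normalized by $\min\psi=1$. Completing the square and using (5.1), we have for every real $w$
$$p\alpha w-\tfrac12p(1-p)w^2+\frac{Q\psi}\psi-\kappa p=-\tfrac12p(1-p)(w-m\alpha)^2. \tag{B.1}$$
In cases (i) and (ii), fix a solution $\chi\ge2$ of $Q\chi=\bar g-g$.

*Step 1: Dynamics of an acceptable strategy.* Let $U:=V/A$ and $\xi:=U-1+2h\ge h$. We have $dU=Uv\,dR-Uf(U-1)\,dt$. Considering $U\ge1$ and $U<1$ separately shows that $Uf(U-1)\ge\kappa(U-1)+\kappa(U-1)^2$. With $w:=Uv/\xi$, it follows that
$$\frac{d\xi}\xi=w\,dR+\Big(\frac{2\kappa h}\xi-\kappa-\delta\Big)dt,\qquad\text{where }\ \delta\ge\kappa\frac{(\xi-2h)^2}{\xi}\ge\kappa(\xi-4h)^+. \tag{B.2}$$
Since $d\log A=f(U-1)\,dt$, we also have
$$\log(1-h)+\kappa\int_0^T(\xi_t-2h)\,dt\ \le\ \log V_T\ \le\ \kappa\int_0^T\xi_t\,dt+\log(1+\xi_T). \tag{B.3}$$
The test processes in Steps 2 and 3 are nonnegative and have drifts bounded above. Their drift inequalities can therefore be integrated by localization and Fatou's lemma.

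*Step 2: Upper bound in (iii).* For a level $a>0$, set
$$M:=\psi(Y)(\xi/a)^p,\qquad\Phi:=\log(1+M),\qquad\vartheta:=\frac M{1+M}.$$
We use (B.1) and (B.2), and bound the jump terms by concavity of the logarithm. The drift of $\Phi$ is then at most
$$-\tfrac12p(1-p)\vartheta(w-m\alpha)^2-\tfrac12p^2\vartheta^2w^2+2\kappa p\,\vartheta\frac h\xi-p\vartheta\delta.$$
Since $\vartheta\ge\vartheta^2$ and $\alpha$ never vanishes, the first two terms sum to at most $-c\vartheta^2$, whatever the value of $w$. Since $\xi\ge h$, we have $\vartheta h/\xi\le Mh/\xi\le C(h/a)^p$. Also, $\Phi_0\le C(h/a)^p$. Hence, for $T\ge1$,
$$T^{-1}\mathbb E[\Phi_T]+\langle\vartheta^2\rangle_T+\langle\vartheta\delta\rangle_T\le C(h/a)^p. \tag{B.4}$$
On $\{\xi\ge a\}$ we have $\vartheta\ge\frac12$, so
$$\langle\mathbf 1_{\{\xi\ge a\}}\rangle_T\le C(h/a)^p. \tag{B.5}$$
Integrating over $a\in(0,1)$ gives $\langle\min\{\xi,1\}\rangle_T\le Ch^p$.

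Next, take $a=1$ in (B.4). On $\{\xi\ge1\}$ we have $\vartheta\delta\ge\kappa\xi/4$, so $\langle\xi\rangle_T\le Ch^p$. Moreover, $\log(1+\xi)\le\Phi/p$. By (B.3), $\mathbb E[\log V_T]\le Ch^pT$.

*Step 3: Upper bounds in (i) and (ii).* Let $\ell:=\log(\xi/h)+\chi(Y)\ge2$. Define $\Psi\in C^2[0,\infty)$ by $\Psi(0)=0$ and
$$\Psi'(l)=1-\big((1-2l/L)^+\big)^2.$$
The function $\Psi'$ is concave and vanishes at zero. For $l\ge2$, this gives
$$0\le\Psi''(l)\le\min\{4/L,\ \Psi'(l)/2\},\qquad\Psi'(l)\le\min\{1,\ 4l/L\}.$$
By Taylor's formula for the jump terms, the drift of $\Psi(\ell)$ is at most
$$\Psi'\alpha w-\tfrac12(\Psi'-\Psi'')w^2+\Psi'\Big(\bar g-g+\frac{2\kappa h}\xi-\kappa-\delta\Big)+\frac CL.$$
The terms in $w$ are at most $g(\Psi')^2/(\Psi'-\Psi'')\le g\Psi'+2g\Psi''$. Furthermore, $\Psi'h/\xi\le C\ell e^{-\ell}/L\le C/L$. Since $\Psi'(\ell)=1$ when $\xi\ge\sqrt h$, we always have $\Psi'\delta\ge\kappa\xi-4\kappa\sqrt h$.

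Because $\bar g\ge\kappa$, the drift is therefore at most $\bar g-\kappa+C/L-\kappa\xi$. Since $\log(1+\xi)\le\Psi(\ell)+1$, inequality (B.3) gives $G(h)\le\bar g-\kappa+C/L$.

*Step 4: The rule (5.2).* Let $K:=V-(1-h)A$. Under (5.2), $dV=m\alpha\min\{K,\bar xV\}\,dR$, so $(V,A)$ solves a system with Lipschitz coefficients. As long as $K>0$, we have $(1-h)f(V-A)\le\kappa K$. Hence
$$K_t\ge he^{-\kappa t}\,\mathcal E\Big(\int\frac vx\,dR\Big)_t,$$
where $\mathcal E$ is the stochastic exponential and $v/x$ is bounded. Thus $K$ never vanishes and the rule is acceptable. If $m=\bar x=1$, then $v/x=\alpha$, and $V\ge K$ gives the lower bound in (i).

For general $\bar x$, Itô's formula gives $dx=(1-x)(v\,dR-v^2dt)-f(x-h)\,dt$. We rewrite this as
$$\frac{dx}x=\tilde w\,dR+\Big(\frac jx-\kappa+O(x)\Big)dt,\qquad\tilde w=m\alpha+O(x), \tag{B.6}$$
where $j:=\kappa x-f(x-h)\ge\kappa_-h$ and the $O(x)$ terms are uniform in $h$.

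Note that $x=(U-1+h)/U\le\xi$. This is clear if $U\ge1$, and if $U<1$ then $x<h\le\xi$. By (B.3), the growth rate of the rule is at least
$$\kappa\big(\liminf_{T\to\infty}\langle x\rangle_T-2h\big). \tag{B.7}$$
It remains to bound $\langle x\rangle_T$ from below. For fixed $h$, the test processes below are bounded above and their martingale parts have bounded integrands. Terms $o(1)$ refer to $T\to\infty$.

*Step 5: Lower bound in (iii).* By (B.1) and (B.6), the drift of $\psi(Y)x^p$ is at least $c\,hx^{p-1}-Cx$. Hence
$$h\langle x^{p-1}\rangle_T\le C\langle x\rangle_T+o(1).$$
By (B.5) and $x\le\xi$, there is a constant $N$ such that $\langle\mathbf 1_{\{x<Nh\}}\rangle_T\ge\frac12$. The left side is thus at least $\frac12N^{p-1}h^p$. The claim follows from (B.7), because $p<1$.

*Step 6: Lower bounds in (i) and (ii) with a cap.* Now $m=1$. The process $\tilde\ell:=\log(x/h)+\chi(Y)\le L+C$ has drift $\bar g-\kappa+j/x+O(x)$. Therefore
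$$\bar g-\kappa+\kappa_-\langle h/x\rangle_T\le C\langle x\rangle_T+o(1). \tag{B.8}$$
If $\kappa<\bar g$, this bounds (B.7) away from zero for small $h$.

If $\kappa=\bar g$, apply the Itô–Tanaka formula to $\frac12(\tilde\ell^+)^2$, using convexity for the jump terms. Its drift is at least $c\,\mathbf 1_{\{x\ge h\}}-CLx$, so
$$\langle\mathbf 1_{\{x\ge h\}}\rangle_T\le CL\langle x\rangle_T+o(1).$$
By (B.8), $\langle\mathbf 1_{\{x<h\}}\rangle_T\le C\langle x\rangle_T+o(1)$. Adding the two inequalities gives $\liminf_T\langle x\rangle_T\ge c/L$, and (B.7) completes the proof. ∎

**Proof of Corollary 5.2:** Let $h\to0$. By Theorem 5.1, $\omega\to0$. Lemma A.1(c) then forces $z_0\to0$, because $z_0\le\nu$ and $F_\omega(z_0)<1$. Since $F'(z_0)=0$, Lemma A.1(a) gives $hb(z_0)=\omega/\nu$, that is,
$$h\sim\omega z_0/\nu^2. \tag{B.9}$$

We evaluate (A.2) at $z_0$. By (A.1) and (B.9), its left side is asymptotic to $\omega\Gamma(\nu)z_0^{1-\nu}/\nu$. The bracket in the integrand equals $\omega/s+O(\omega/s^2)$ for $s\ge2$, and has integral $O(\omega)$ over $[1,2]$. The integral in (A.2) is thus asymptotic to $\omega\Gamma(\nu-1)z_0^{1-\nu}$ if $\nu>1$, and to $\omega\log(1/z_0)$ if $\nu=1$.

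It follows that $\omega\Gamma(\nu-1)z_0^{1-\nu}\to\nu$ in the first case, and $\omega\log(1/z_0)\to1$ in the second. Eliminating $z_0$ by (B.9) gives the result. ∎

## Appendix C: Proofs and Auxiliary Results for Section 5.2

Write $\bar k:=\sum_{j\ge0}k_j\in[1,\infty]$. For a nonnegative sequence $B$ and a given $p\in(0,1)$, write $\|B\|:=\sum_{n\ge1}B_n^p$. The following deterministic lemma shows that forgetting removes a fixed proportion of the robo-advisor's room for maneuver, when measured in this way.

**Lemma C.1.** *Assume (5.4). There is $p\in(\frac12,1)$, depending only on $k$, with the following property. Let $0\le\tilde k_j\le k_j$ and $\tilde k_0\ge\frac12$. Let $B,K,D$ be nonnegative sequences with $\|B\|+\|K\|+\|D\|<\infty$ and*
$$K_n=B_n+\sum_{j=1}^n\tilde k_{n-j}(K_j-D_j),\qquad n\ge1. \tag{C.1}$$
*Then $\|D\|\le\big(1-\frac1{2\bar k}\big)\|K\|+3\|B\|$.*

**Proof of Lemma C.1:** We may assume that $\Sigma:=\|B\|+\|K\|+\|D\|>0$. Define
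$$M_n:=\sup_{j\ge1}\frac{B_j+K_j+D_j}{(1+|n-j|)^3},\qquad w_n:=M_n^{p-1}.$$
Then $w_nB_n\le B_n^p$, and likewise for $K$ and $D$. Since $p>\frac12$,
$$\|M\|\le\Sigma\sum_{i\in\mathbb Z}(1+|i|)^{-3/2}\le5\Sigma.$$
The ratio $M_{n+i}/M_n$ lies between $(1+i)^{-3}$ and $(1+i)^3$. With $s:=\sum_i\tilde k_i\in[\frac12,\bar k]$, it follows that
$$\Big|\sum_{i\ge0}\tilde k_iw_{n+i}-sw_n\Big|\le\eta w_n,\qquad\eta:=\sum_{i\ge0}k_i\big((1+i)^{3(1-p)}-1\big).$$
By (5.4) and dominated convergence, $\eta\to0$ as $p\uparrow1$. We take $p$ large enough that $\eta<\infty$, so the sums below converge absolutely.

Multiplying (C.1) by $w_n$ and summing over $n$ gives
$$\sum w_nK_n\le\sum w_nB_n+s\sum w_n(K_n-D_n)+\eta\sum w_n(K_n+D_n).$$
Hence $\sum w_nD_n\le(1-1/\bar k)\|K\|+2\|B\|+2\eta\Sigma$. By Young's inequality, $D_n^p\le p\,w_nD_n+(1-p)M_n^p$. Therefore
$$\|D\|\le(1-1/\bar k)\|K\|+2\|B\|+\big(2\eta+5(1-p)\big)\Sigma,$$
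and the claim follows for $p$ close to one. ∎

**Proof of Theorem 5.3(i):** Take $p$ from Lemma C.1 and define $\gamma_0$ by $\exp\big(\frac p{1-p}\gamma_0\big)=1+\frac1{2\bar k}$. For an acceptable strategy, set
$$K_n:=V_n-(1-h)A_n\ge0,\qquad D_n:=V_{n-1}-(1-h)A_n.$$
The variable $D_n$ is known at time $(n-1)\phi$, and $K_n-D_n=\Delta V_n$. By (5.3),
$$K_n=hV_n+(1-h)\sum_{j=1}^nk_{n-j}\Delta V_j=h+\sum_{j=1}^n\big(h+(1-h)k_{n-j}\big)\Delta V_j. \tag{C.2}$$

On each finite horizon, let $\widetilde{\mathbb P}$ have density process $H:=\mathcal E(-\int\alpha\,dW)$. Under $\widetilde{\mathbb P}$, the process $V$ is a supermartingale. We write $\mathbb E_n$ and $\widetilde{\mathbb E}_n$ for conditional expectations at time $n\phi$.

Fix $N$. For $n>N$, applying $\widetilde{\mathbb E}_N$ to (C.2) shows that its right side remains nonnegative when the terms with $j>N$ are removed. The strategy that switches to $\pi^C$ at time $N\phi$ is therefore acceptable. To bound $V_N$, we may thus assume that $V_n=V_N$ for $n\ge N$.

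We have $D_n\ge\widetilde{\mathbb E}_{n-1}[K_n]\ge0$. By Hölder's inequality and $\phi\max g\le\gamma_0$,
$$\mathbb E_{n-1}[K_n^p]\le D_n^p\;\mathbb E_{n-1}\Big[\Big(\frac{H_{n\phi}}{H_{(n-1)\phi}}\Big)^{-\frac p{1-p}}\Big]^{1-p}\le\Big(1+\frac1{2\bar k}\Big)D_n^p. \tag{C.3}$$
The same argument shows that $\mathbb E[V_n^p]<\infty$. Hence $S:=\sum_{n\ge1}\beta^{np}\mathbb E[V_n^p]$ is finite for $\beta\in(0,1)$, and so is $S':=\sum_{n\ge1}\beta^{np}\mathbb E[K_n^p]\le S$.

Let $h\le\frac12$. By (C.2), Lemma C.1 applies pathwise to the sequences $\beta^nhV_n$, $\beta^nK_n$ and $\beta^nD_n$, with $\tilde k_j=(1-h)\beta^jk_j$. Together with (C.3), it gives
$$S'\le\Big(1-\frac1{4\bar k^2}\Big)S'+\frac92h^pS,\qquad\text{that is,}\qquad S'\le18\bar k^2h^pS.$$
On the other hand, $\Delta V_n\le K_n$ implies $V_n^p\le1+\sum_{j\le n}K_j^p$, so $S\le(1+S')/(1-\beta^p)$.

For small $h$, choose $\beta$ such that $1-\beta^p=36\bar k^2h^p$. Then $S\le2/(1-\beta^p)$, and in particular $\mathbb E[V_N^p]\le2\beta^{-Np}/(1-\beta^p)$. Since $N$ is arbitrary, Jensen's inequality gives $G_\phi(h)\le\phi^{-1}\log(1/\beta)=O(h^p)$. ∎

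**Proof of Theorem 5.3(ii) and (iii):**

*Step 1: A family of acceptable strategies.* Define $(q_j)_{j\ge1}$ by $k_n=\sum_{j=1}^nq_jk_{n-j}$ for $n\ge1$. Then $q_1=k_1$, and log-convexity implies $q_n\ge0$ (Kaluza, 1928). Indeed, by induction,
$$k_nq_{n+1}=\sum_{j=1}^nq_j\big(k_{n+1}k_{n-j}-k_nk_{n+1-j}\big)\ge0.$$
Consequently $q_n\le k_n$, and generating functions give $\sum_jq_j=1-1/\bar k\le1$.

Let $Z_n>0$ be the return in period $n$, relative to the client's portfolio, of some self-financing strategy. Define
$$P_1:=hZ_1,\qquad P_n:=Z_n\sum_{j=1}^{n-1}q_jP_{n-j},\quad n\ge2. \tag{C.4}$$
This is the recursion for the partition function of a pinning model. In period $n$, invest the known amount $P_n/Z_n$ in that strategy, and the rest in the client's portfolio. Then
$$\Delta V_n=P_n-\sum_{j<n}q_jP_{n-j}-h\mathbf 1_{\{n=1\}}.$$
Summing this identity, and convolving it with $k$, we obtain
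$$V_n\ge1-h+P_n,\qquad V_n-A_n=P_n-hk_{n-1}\ge-h.$$
The amount $V_n-P_n$ held in the client's portfolio is positive, so wealth stays positive. Moreover, $V_n-(1-h)A_n=hV_n+(1-h)(V_n-A_n)\ge0$, so the strategy is acceptable. Note that $P_n/h$ does not depend on $h$.

*Step 2: Growth-optimal returns.* Let $Z_n$ correspond to $v=\alpha$, so that $\mathbb E[\log Z_n]=\mathbb E\int_{(n-1)\phi}^{n\phi}g\,dt$. The inequality $P_n\ge k_1Z_nP_{n-1}$ proves (ii).

Suppose next that $\bar k=\infty$, so that $\sum_jq_j=1$. Let $a:=\phi\min g>0$. By (C.4), $\log P_n$ is a convex increasing function of $(\log Z_1,\dots,\log Z_n)$. Jensen's inequality gives $\mathbb E[\log P_n]\ge\log\bar P_n$, where $\bar P$ solves (C.4) with $Z_n\equiv e^a$.

Choose $J$ and $\varrho>1$ such that $e^a\sum_{j\le J}q_j\varrho^{-j}\ge1$. Since every $\bar P_n$ is positive, induction gives $\inf_n\varrho^{-n}\bar P_n>0$. Hence $G_\phi(h)\ge\phi^{-1}\log\varrho$ for all $h$.

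*Step 3: Long lags.* It remains to prove (iii) when $\bar k<\infty$. In this case, $\sum_jj^\varepsilon q_j=\infty$ for every $\varepsilon>0$. Otherwise we would have $\sum_j(1+j)^{\varepsilon'}q_j<1$ for a small $\varepsilon'>0$. Since $k$ is the sum of the convolution powers of $q$, and $(1+j)^{\varepsilon'}$ is submultiplicative, this would imply (5.4).

Thus, for each $\varepsilon>0$, there are arbitrarily large integers $N$ with $\sum_{N\le j<2N}q_j\ge N^{-\varepsilon}$. In this range, $q_j\le k_j\le\bar k/N$. At least $N^{1-\varepsilon}/(2\bar k)$ of these lags therefore satisfy
$$q_j\ge\tfrac12N^{-1-\varepsilon}. \tag{C.5}$$

*Step 4: Rare runs of good periods.* In each period, split the investment equally between $v=0$ and $v=b\,\mathrm{sgn}(\alpha)$, where $b\ge1$. Then $Z_n\ge\frac12$. The increments of $\int\mathrm{sgn}(\alpha)\,dW$ over the periods are independent $N(0,\phi)$ variables. Call a period *good* if its increment is at least $b\phi$, and let $\rho$ be the probability of this event. In a good period,
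$$Z_n\ge\tfrac12\exp\big(\tfrac12b^2\phi+b\phi\min|\alpha|\big),$$
while $\rho\ge c\,b^{-1}e^{-b^2\phi/2}$ with $c>0$ depending only on $\phi$. We can therefore fix $b$ and $\delta>0$ such that $k_1Z_n\ge\rho^{-(1+\delta)}$ in every good period.

Choose $\varepsilon>0$ with $(1+\delta)(1-2\varepsilon)>1+\varepsilon$. Take a large $N$ from Step 3, and set
$$l:=\big\lfloor(1-2\varepsilon)\log N/\log(1/\rho)\big\rfloor.$$
Select at least $N^{1-\varepsilon}/(2\bar kl)$ lags that satisfy (C.5) and are congruent modulo $l$.

Starting from a date $\tau$, look for the first selected lag $j$ such that the periods $\tau+j,\dots,\tau+j+l-1$ are all good. These runs are disjoint and $\rho^l\ge N^{-1+2\varepsilon}$. The search therefore fails with probability at most $\exp(-N^\varepsilon/(2\bar kl))$.

If it succeeds, set $\tau':=\tau+j+l-1$. By (C.4) and (C.5), for large $N$,
$$P_{\tau'}/P_\tau\ge\tfrac12N^{-1-\varepsilon}\rho^{-(1+\delta)l}\ge e.$$
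If it fails, set $\tau':=\tau+3N$, in which case $P_{\tau'}/P_\tau\ge(k_1/2)^{3N}$.

The date $\tau'$ is a stopping time for the independent increments. Repeating the construction from $\tau=1$ thus gives cycles of length at most $3N$, with independent and identically distributed lower bounds for the increase of $\log P$. For large $N$, their mean is at least $\frac12$.

By the law of large numbers and $P_{n+1}\ge(k_1/2)P_n$, we obtain $\liminf_nn^{-1}\log P_n\ge1/(6N)$ almost surely. Since $V_n\ge1-h+P_n$, Fatou's lemma gives $G_\phi(h)\ge1/(6N\phi)$ for every $h$. ∎
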